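# Markov Non-Equivalence in Differentiable Structure Learning: How Many Sparsest Models Are There?

Claude

*Autonomous unpublished manuscript*

## Abstract

A likelihood score with a nonconvex penalty lets differentiable structure learning recover a sparsest directed acyclic graph (DAG) for the data distribution, with or without faithfulness. Under faithfulness, the sparsest DAGs form one Markov equivalence class. We determine how far this can fail in general. A Gaussian distribution on $p$ variables has at most $p!$ acyclic linear representations. We construct one with $p!\exp(-O(p^{1/3}\log^3p))$ representations that are all sparsest and pairwise not Markov equivalent. Among models with at most $s$ edges, where $p\le s\le\binom p2$, the largest number of sparsest classes is $(\Theta(s/p))^p$, and the upper bound holds for every positive density. We also construct two sparsest DAGs that have about $p^2/8$ edges each and share only six adjacencies. Finally, we show that the sample minimizers of the score eventually form a single class, so they exhaust the sparsest DAGs exactly when that class is unique.

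## 1 Introduction

Directed acyclic graphs (DAGs) describe which variables act directly on which others, and structure learning aims to infer such a graph from observational data $\mathbf X$. The differentiable approach (Zheng et al., 2018) solves

$$\min_{B\in\mathbb R^{p\times p}}\ \mathrm{score}(B;\mathbf X)\quad\text{subject to}\quad h(B)=0,\tag{1}$$

where the smooth function $h$ vanishes exactly on weighted adjacency matrices of DAGs.

Deng et al. (2024) gave this program a statistical target that needs no identifiability assumption. With a log-likelihood score and a quasi-MCP penalty, its population minimizers are the models with fewest edges among those generating the data distribution. For a Gaussian with precision matrix $\Theta$, these models form the *minimal equivalence class* $\mathcal E_{\min}(\Theta)$. Under faithfulness, their graphs are one Markov equivalence class (MEC). Without faithfulness or a similar assumption, the only bound given there is that at most $p!$ models generate the distribution.

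The value of an assumption-free guarantee depends on how much the members of $\mathcal E_{\min}(\Theta)$ have in common. The bound $p!$ counts every ordering of the variables. Discarding the orderings that are not sparsest, and merging those that are Markov equivalent, might leave a short list. Failing that, the sparsest DAGs might agree on most adjacencies. We show that neither improvement is possible.

**Contributions.** Our main result is that sparsity and Markov equivalence together may reduce $p!$ by only a subexponential factor. Specifically:

1. (Section 4.1) The sample minimizers eventually form exactly one sparsest MEC (Theorem 1). The set equality in Theorem 1 of Deng et al. (2024), read as a statement about graphs, therefore holds if and only if there is only one such MEC.
2. (Sections 4.2 and 4.3) A Gaussian distribution can have $p!\,e^{-o(p)}$ sparsest MECs (Theorem 2). In a related example, the estimator selects no sparsest MEC with probability above $e^{O(p)}/p!$, at any sample size (Theorem 3).
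3. (Section 4.4) Two sparsest DAGs with quadratically many edges can share just six adjacencies, while one common adjacency is unavoidable (Theorem 4).
4. (Section 5) For general models, we bound the number of sparsest DAGs in terms of their edge count (Theorem 5). Gaussian models attain this bound up to a constant factor per variable (Corollary 1).

## 2 Related work

Sparsest Gaussian DAGs were studied as targets of penalized likelihood by van de Geer and Bühlmann (2013) and Aragam and Zhou (2015). Raskutti and Uhler (2018) introduced the sparsest Markov representation (SMR) assumption, under which the sparsest MEC is unique. They showed that it characterizes the success of the sparsest permutation algorithm, and gave a four-variable example with two sparsest MECs. Independent copies give $2^{\lfloor p/4\rfloor}$. Lam (2023) compares SMR with related assumptions. In the differentiable setting, Deng, Lee and Aragam (2026) prove nonasymptotically that every sample minimizer follows a sparsest ordering, which is close to the inclusion part of our Theorem 1.

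Other examples come from sparse elimination (Rose et al., 1976). If the distribution is faithful to an undirected graph, its sparsest MECs correspond to the minimum triangulations of that graph, so a cycle gives a Catalan number of them. Corollary 2 shows that every example of this kind falls short of ours by a factor $(\Omega(\log p))^p$. For binary data, the familiar noisy parity distribution has $p$ sparsest DAGs, which are stars sharing one adjacency pairwise. That example relies on higher-order interactions, which Gaussians lack. Hourican and Quax (2026) study ambiguity in categorical models under weakened faithfulness, without selecting sparsest graphs.

Mohammadi et al. (2018) organize the DAGs induced by orderings into a polytope. Other enumerative work counts all MECs, or the DAGs within one MEC (Gillispie and Perlman, 2001; Jahn et al., 2025). We are not aware of an earlier study of the largest number of sparsest MECs of one distribution. Our proofs borrow two classical devices: the Steinitz rearrangement lemma, and the layer decomposition behind the normal form of Cartier and Foata (1969).

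## 3 Preliminaries

Let $X=(X_1,\dots,X_p)$ have a strictly positive density with respect to a product measure. Write $[p]=\{1,\dots,p\}$, and let $|G|$ be the number of edges of a DAG $G$.

**Orderings and sparsest DAGs.** For an ordering $\pi$, let $P_\pi(i,j)$ be its shortest prefix containing $i$ and $j$. The DAG $G_\pi$ joins $i$ and $j$, in the direction of $\pi$, when $X_i$ and $X_j$ are dependent given the other variables of $P_\pi(i,j)$. The distribution is Markov to $G_\pi$ and to no proper subgraph of it (Raskutti and Uhler, 2018). Conversely, if it is Markov to a DAG $G$ with topological ordering $\pi$, the local Markov property gives $G_\pi\subseteq G$.

A Markov DAG with fewest edges is called *sparsest*. Every sparsest DAG is some $G_\pi$. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990), so the sparsest DAGs form a union of MECs. An edge is *compelled* if it has the same direction throughout its MEC.

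**Gaussian models.** Let $X\sim\mathcal N(0,\Sigma)$ and $\Theta=\Sigma^{-1}$. Then

$$i,j\text{ are adjacent in }G_\pi\iff\big((\Sigma_{PP})^{-1}\big)_{ij}\ne0,\qquad P=P_\pi(i,j).\tag{2}$$

Let $\mathcal E(\Theta)$ be the set of pairs $(B,\Omega)$, with $B$ acyclic and $\Omega$ positive diagonal, such that $\Theta=(I-B)\Omega^{-1}(I-B)^\top$. Its elements are the pairs $(B(\pi),\Omega(\pi))$ obtained by regressing each variable on its predecessors in some ordering (Aragam and Zhou, 2015, Lemma 1). The graph of $B(\pi)$ is $G_\pi$. The subset $\mathcal E_{\min}(\Theta)$ consists of the pairs with fewest edges. We write $\mathcal G(\cdot)$ for the set of graphs of a set of models.

**Definition 1.** Let $s(\Theta)$ be the number of edges of a sparsest DAG, and let $K(\Theta)$ be the number of MECs in $\mathcal G(\mathcal E_{\min}(\Theta))$. Let $K(p,s)$ be the maximum of $K(\Theta)$ over $p\times p$ precision matrices with $s(\Theta)\le s$.

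Thus SMR holds for a sparsest DAG exactly when $K(\Theta)=1$. A generic $\Theta$ has $p!$ sparsest DAGs, but they are all complete, so $K(\Theta)=1$.

**The regularized likelihood.** The quasi-MCP, a reparametrization of the penalty of Zhang (2010), is

$$p_{\lambda,\delta}(t)=\begin{cases}\lambda\big(|t|-t^2/(2\delta)\big),&|t|\le\delta,\\ \lambda\delta/2,&|t|>\delta.\end{cases}$$

Given $n$ independent observations, let $\ell_n(B,\Omega)$ be the average Gaussian negative log-likelihood. Let $\mathcal O_{n,\lambda,\delta}$ be the set of global minimizers of $\ell_n(B,\Omega)+\sum_{i\ne j}p_{\lambda,\delta}(B_{ij})$ over acyclic $B$ and positive diagonal $\Omega$.

## 4 Linear Gaussian models: Many sparsest representations

We first describe what the estimator returns, and then show how little its target can determine. All proofs are in Appendix B.

### 4.1 Sample minimizers form one class

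**Theorem 1.** *Fix $\Theta\succ0$. For all sufficiently small $\lambda,\delta>0$, independent of $n$, almost surely $\mathcal G(\mathcal O_{n,\lambda,\delta})$ is a single sparsest MEC for all large $n$. This MEC may vary with $n$. In particular,*

$$\lim_{n\to\infty}\Pr\big[\mathcal G(\mathcal O_{n,\lambda,\delta})=\mathcal G(\mathcal E_{\min}(\Theta))\big]=\begin{cases}1,&K(\Theta)=1,\\0,&K(\Theta)>1.\end{cases}$$

Deng et al. (2024, Theorem 1) state equality of the sample minimizers with $\mathcal E_{\min}(\Theta)$, with probability tending to one, for every $\Theta$. Their proof treats the population objective, where the sparsest models tie. Sampling noise breaks the ties between different MECs, so only an inclusion of graphs carries over. Their Gaussian result under faithfulness is unaffected.

### 4.2 Almost $p!$ sparsest classes

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all large $p$.*

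*(a) Some $p\times p$ precision matrix satisfies*

$$K(\Theta)\ \ge\ p!\,\exp\big(-Cp^{1/3}\log^3p\big).$$

*(b) Some Gaussian on $p$ variables has a set of at least $p-Cp^{1/2}\log^{5/2}p$ variables with the following property. For all but a fraction $C(\log p)/p$ of the orderings of this set, some sparsest MEC joins every pair in the set by a compelled edge pointing along that ordering.*

Since $K(\Theta)\le p!$ always holds, part (a) is optimal up to a factor $e^{o(p)}$. Part (b) shows that the classes can make opposite causal claims: almost any causal ordering of almost all the variables is compelled by one of them.

The construction gives most variables a label in $\{-1,0,1\}^F$, where $F=O(\log p)$. An ordering then traces a walk of partial sums in $\mathbb Z^F$. We add a few *marker* variables, one for each coordinate and each level in a window. A marker's effect on a variable cancels exactly when the variable's label is zero in that coordinate and the walk is at that level. All walks that stay inside the window save the same number of edges, and the missing edges create v-structures that reveal the ordering. Lemma 1 shows that no other ordering saves as many.

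**Remark 1.** This limits every method. Suppose a procedure returns a list of at most $J$ classes. All models in $\mathcal E_{\min}(\Theta)$ generate the same data distribution, and the probabilities of listing their MECs sum to at most $J$. Hence, for some sparsest ground truth, the list contains its MEC with probability at most $J/K(\Theta)$.

### 4.3 Instability of the estimator

A large $K(\Theta)$ still allows the estimator to favour one class. A symmetric version of the construction rules this out.

**Theorem 3.** *For every $k\ge1$ there is a Gaussian on $p=3k+7$ variables such that, for all $n,\lambda,\delta$ and every sparsest MEC $\mathcal M$,*

$$\Pr\big[\mathcal G(\mathcal O_{n,\lambda,\delta})=\mathcal M\big]\le\frac{6^k}{(k!)^3}=\frac{e^{O(p)}}{p!}.$$

With $\lambda,\delta$ as in Theorem 1, two independent samples therefore select the same MEC with probability at most $6^k/(k!)^3+o(1)$ as $n\to\infty$.

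### 4.4 Almost disjoint skeletons

One could settle for recovering most of the skeleton. This also fails.

**Theorem 4.** *(a) For every $k\ge1$ there is a Gaussian on $p=2k+4$ variables with*

$$s(\Theta)=\binom k2+4k+6$$

*that has two sparsest DAGs with exactly six common adjacencies.*

*(b) If $\Theta$ is not diagonal, any two DAGs in $\mathcal G(\mathcal E(\Theta))$ have a common adjacency.*

The two skeletons in (a) differ in $2(s(\Theta)-6)$ pairs. By the triangle inequality, every estimator has expected structural Hamming distance at least $s(\Theta)-6$ from one of these two sparsest ground truths. The empty graph has distance $s(\Theta)$. So even with unlimited data, no method can guarantee to beat the empty graph by more than six edges.

## 5 A matching upper bound for general models

The examples above are dense. The next result bounds the ambiguity in terms of the number of edges, with no parametric assumption.

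**Theorem 5.** *For any distribution on $p$ variables with a strictly positive density, at most $\binom{p+s}{p}$ distinct DAGs $G_\pi$ have at most $s$ edges.*

**Corollary 1.** *There is an absolute constant $c>0$ such that, whenever $p\le s\le\binom p2$,*

$$\Big(c\,\frac sp\Big)^p\le K(p,s)\le\Big(e\Big(1+\frac sp\Big)\Big)^p.$$

*If $s/p\to\infty$ and $s/p^2\to0$, one may take $c=2/e-o(1)$.*

In the worst case, sparsity thus leaves $\log_2(s/p)+O(1)$ bits per variable undetermined. The same counting argument shows that triangulations of undirected graphs cannot give Theorem 2.

**Corollary 2.** *If $p\ge2$ and $\mathcal N(0,\Theta^{-1})$ is faithful to an undirected graph, then $K(\Theta)\le(2ep/\log p)^p$.*

## 6 Conclusion

The regularized likelihood returns a sparsest MEC without any faithfulness assumption. We have shown that this guarantee cannot be strengthened to a short list of classes, a reproducible output, or an approximately correct skeleton. Our examples are necessarily unfaithful, so they concern the assumption-free guarantee and say nothing against recovery for generic parameters of a DAG.

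Two quantitative gaps remain. We do not know the best correction term in Theorem 2(a). We also do not know the best constant in Corollary 1, which lies between $2/e$ and $e$ at intermediate densities.

## References

- Aragam, B. and Zhou, Q. (2015). Concave penalized estimation of sparse Gaussian Bayesian networks. *JMLR* 16.
- Cartier, P. and Foata, D. (1969). *Problèmes combinatoires de commutation et réarrangements*. Springer.
- Deng, C., Bello, K., Ravikumar, P. and Aragam, B. (2024). Markov equivalence and consistency in differentiable structure learning. arXiv:2410.06163.
- Deng, C., Lee, I. and Aragam, B. (2026). Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667.
- Dirac, G. A. (1961). On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* 25.
- Gillispie, S. B. and Perlman, M. D. (2001). Enumerating Markov equivalence classes of acyclic digraph models. *UAI*.
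- Grinberg, V. S. and Sevast'yanov, S. V. (1980). Value of the Steinitz constant. *Funct. Anal. Appl.* 14.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Hourican, C. and Quax, R. (2026). Operationalising weaker faithfulness: Recovery, ambiguity and computational limits. arXiv:2610.31724.
- Jahn, E., Eberhardt, F. and Schulman, L. J. (2025). Lower bounds on the size of Markov equivalence classes. arXiv:2506.20933.
- Lam, W. Y. (2023). *Causal Razors and Causal Search Algorithms*. PhD thesis, Carnegie Mellon University.
- Mohammadi, F., Uhler, C., Wang, C. and Yu, J. (2018). Generalized permutohedra from probabilistic graphical models. *SIAM J. Discrete Math.* 32.
- Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* 7. See Lemma 2.1 and Section 2.2 of arXiv:1307.0366.
- Rose, D. J., Tarjan, R. E. and Lueker, G. S. (1976). Algorithmic aspects of vertex elimination on graphs. *SIAM J. Comput.* 5.
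- Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- van de Geer, S. and Bühlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.* 41.
- Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
- Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.
- Zheng, X., Aragam, B., Ravikumar, P. and Xing, E. P. (2018). DAGs with NO TEARS: Continuous optimization for structure learning. *NeurIPS*.

## Appendix A: Preliminary Technical Results

Besides the facts in Section 3, we use four published results.

- **Hoeffding's inequality** (Hoeffding, 1963). If $S$ is the sum of at most $L$ draws without replacement from a finite population in $[-1,1]$, then $\Pr[|S-\mathbb ES|\ge x]\le2e^{-x^2/(2L)}$.
- **Steinitz lemma** (Grinberg and Sevast'yanov, 1980). For any norm on $\mathbb R^F$, vectors of norm at most $\rho$ that sum to zero can be ordered so that every partial sum has norm at most $F\rho$.
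- **Faithful Gaussians** (Spirtes et al., 2000). Every DAG has a faithful nondegenerate Gaussian distribution.
- **Simplicial vertices** (Dirac, 1961). A chordal graph that is not complete has two nonadjacent vertices whose neighbourhoods are cliques.

**The marker model.** Fix integers $N,F\ge1$ and $W\ge2$, and labels $t_1,\dots,t_N\in\{-1,0,1\}^F$. For $j\in[N]$ and $T\subseteq[N]$, put

$$z(j)=\{f:t_j(f)=0\},\qquad\sigma_T=\sum_{i\in T}t_i.$$

Let $\beta=2^{1/3}$, which is not a root of any nonzero integer polynomial of degree at most two. For $\alpha=(f,r)\in[F]\times[W]$, define $w_\alpha\in\mathbb R^N$ by $w_\alpha(j)=t_j(f)+\beta r$. The model has $FW$ markers $Y_\alpha$ and $N$ labelled variables $U_j$:

$$Y_\alpha\sim\mathcal N(0,v_\alpha),\qquad U=\sum_\alpha w_\alpha Y_\alpha+\xi,\qquad\xi\sim\mathcal N(0,\Lambda),\quad\Lambda=I+\beta\mathbf 1\mathbf 1^\top,\tag{3}$$

where the markers and $\xi$ are mutually independent.

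The entries of the inverses of principal submatrices of the covariance of $(Y,U)$ are finitely many rational functions of $v=(v_\alpha)$. We choose $v>0$ so that such a function vanishes at $v$ only if it vanishes identically. Almost every $v$ qualifies.

Given an ordering of $[N]$, let $T_j$ be the prefix ending at $j$. Call the ordering *admissible* if $\sigma_{T_j}(f)\in[W]$ for every $j$ and every $f\in z(j)$.

**Lemma 1.** *Suppose an admissible ordering exists. Then $G_\pi$ is sparsest for (3) if and only if $\pi$ lists all markers first and then the labelled variables in an admissible ordering. In such a DAG, if $U_i$ precedes $U_j$ and $z(i)\not\subseteq z(j)$, then $U_i\to U_j$ is a compelled edge.*

The next lemma applies to any positive density. For $j\in T\subseteq[p]$, let $\mathrm{mb}(j,T)$ be the set of $i\in T\setminus\{j\}$ such that $X_i$ and $X_j$ are dependent given $X_{T\setminus\{i,j\}}$. This set depends only on the distribution.

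**Lemma 2.** *Let $G=G_\pi$, let $T$ be closed under taking parents in $G$, and let $j$ be a sink of the induced subgraph $G[T]$. Then the parent set of $j$ is $\mathrm{mb}(j,T)$.*

## Appendix B: Detailed Proofs

### B.1 Proof of Theorem 1

Write $s=s(\Theta)$ and $\mu=\lambda\delta/2$. Let $\kappa$ be the condition number of $\Sigma$. Let $\tau$ be the least nonzero $|B(\pi)_{ij}|$ over all $\pi,i,j$, with $\tau=1$ if there is none. Take $\lambda,\delta$ small enough that

$$\delta\le\tau/2,\qquad2\kappa\big(e^{2\mu(s+1)}-1\big)\le\tau^2/16.\tag{4}$$

We work on the almost sure event that the sample covariance $\widehat\Sigma$ tends to $\Sigma$. For large $n$ its condition number is at most $2\kappa$.

After minimizing over $\Omega$ and subtracting a constant, the loss at an acyclic $B$ is

$$R_n(B)=\tfrac12\sum_j\log\big[(e_j-B_j)^\top\widehat\Sigma(e_j-B_j)\big]-\tfrac12\log\det\widehat\Sigma.$$

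Suppose $B$ is compatible with $\pi$. Let $\widehat B(\pi)$ and $\widehat\omega_j^2$ be the sample regression coefficients and residual variances for $\pi$, and put $\Delta=B-\widehat B(\pi)$. Since $\prod_j\widehat\omega_j^2=\det\widehat\Sigma$ and $\widehat\omega_j^2\le\|\widehat\Sigma\|$,

$$R_n(B)=\tfrac12\sum_j\log\Big(1+\frac{\Delta_j^\top\widehat\Sigma\Delta_j}{\widehat\omega_j^2}\Big)\ge\tfrac12\log\Big(1+\frac{\|\Delta\|_F^2}{2\kappa}\Big).\tag{5}$$

In particular, minimizers exist.

*Every minimizer has a sparsest graph.* A fixed element of $\mathcal E_{\min}(\Theta)$ has penalized loss $\mu s+\eta_n$, where $\eta_n\to0$. Let $B$ be a minimizer, compatible with $\pi$. For large $n$ we have $\eta_n<\mu$, so (4) and (5) give $\|\Delta\|_F\le\tau/4$. Also $\|\widehat B(\pi)-B(\pi)\|_F\le\tau/4$ for every $\pi$ once $n$ is large. Thus $|B_{ij}|\ge\delta$ on every edge of $G_\pi$, and

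$$R_n(B)+\mu|G_\pi|\le\mu s+\eta_n.$$

It follows that $|G_\pi|=s$ and $R_n(B)\le\eta_n$. By (5), $\Delta\to0$ uniformly over minimizers.

Consequently, the entries of $B$ outside $G_\pi$ tend to zero. So do the partial derivatives of $R_n$ at $B$ in all coordinates compatible with $\pi$. But $|p'_{\lambda,\delta}(t)|\ge\lambda/2$ for $0<|t|\le\delta/2$. First-order optimality forces the entries outside $G_\pi$ to be exactly zero for large $n$. Hence $B$ has graph $G_\pi$ and penalty $\mu s$.

*Exactly one MEC wins.* For a sparsest $G$, let $\widehat B_G$ be the least squares fit supported on $G$. It minimizes $R_n$ on that support, and for large $n$ it has graph $G$ and penalty $\mu s$. The graphs of the minimizers are therefore the sparsest $G$ that minimize

$$R_n(\widehat B_G)=\tfrac12\log\varphi_G(\widehat\Sigma),\qquad\varphi_G(S)=\frac{\prod_jS_{jj\mid\mathrm{pa}_G(j)}}{\det S},$$

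where $S_{jj\mid A}$ denotes a conditional variance.

The quantity $\frac12\log\varphi_G(S)$ is the least Kullback–Leibler divergence from $\mathcal N(0,S)$ to a Gaussian Markov to $G$. It is thus the same for Markov equivalent DAGs, and it vanishes exactly when $\mathcal N(0,S)$ is Markov to $G$. Non-equivalent DAGs have different Gaussian models, because faithful Gaussians exist. Their functions $\varphi_G$ are therefore different rational functions. For $n\ge p$ the matrix $\widehat\Sigma$ has a density, so almost surely no two MECs tie. ∎

### B.2 Proof of Theorem 2

Fix an integer $1\le L\le p$ and set

$$F=2\lceil\log_2p\rceil,\quad\rho=\lceil2\sqrt{L\log p}\rceil+1,\quad H=(F+1)\rho+2,\quad W=2H,\quad M=p-H-FW.$$

Then $p-M=O(L^{1/2}\log^{5/2}p)$, so $M>0$ for large $p$. We use the marker model with $N=H+M$, which has $p$ variables in total.

*Labels.* Give $H$ variables the label $(1,\dots,1)$, and call the other $M$ labelled variables *free*. Give the free variables distinct zero sets of size $F/2$, which is possible because $\binom F{F/2}\ge2^{F/2}\ge p$. In each coordinate, let their nonzero entries alternate $+1,-1,\dots$, so that the free labels sum to a vector in $\{0,1\}^F$.

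Call an ordering of the free variables *good* if all its partial label sums have sup norm at most $H-1$. Listing the $H$ all-ones labels first and then a good ordering keeps every partial sum in $[1,2H-1]^F$, so the result is admissible. No zero set of a free variable contains another. By Lemma 1, the corresponding sparsest MEC compels every edge between free variables in the direction of the ordering. Hence $K(\Theta)$ is at least the number of good orderings.

*Balanced orderings.* Cut the positions $1,\dots,M$ into $q=\lceil M/L\rceil$ fixed consecutive blocks of length at most $L$. Call an ordering *balanced* if the label sum of every initial segment of every block has sup norm at most $\rho$. In a uniformly random ordering, each coordinate of such a sum has mean in $[0,1]$. By Hoeffding's inequality, it exceeds $\rho$ in absolute value with probability at most $2p^{-2}$. There are $M$ segments and $F$ coordinates, so all but a fraction $2F/p$ of the orderings are balanced.

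For (b), take $L=p$. There is one block, so every balanced ordering is good.

*Rearranging blocks.* For (a), take $L=\lceil p^{2/3}/\log p\rceil$. Given a balanced ordering, apply the Steinitz lemma to its $q$ block sums together with the negative of their total. Deleting this extra vector leaves an arrangement of the blocks whose partial sums at block boundaries have norm at most $F\rho+1$. Within blocks, the partial sums have norm at most $(F+1)\rho+1=H-1$. The rearranged ordering is therefore good.

The original ordering can be recovered from the rearranged one and the permutation of the blocks. Each good ordering thus arises at most $q!$ times, and for large $p$,

$$K(\Theta)\ge\frac{M!}{2\,q!}\ge\frac{p!}{2\,p^{\,p-M+q}}.$$

Since $p-M=O(p^{1/3}\log^2p)$ and $q=O(p^{1/3}\log p)$, this proves (a). ∎

### B.3 Proof of Theorem 3

Use the marker model with $F=3$ and $W=2$. Take one label $(1,1,1)$ and $k$ copies of each of

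$$a=(0,1,-1),\qquad b=(-1,0,1),\qquad c=(1,-1,0).$$

An admissible ordering must begin with $(1,1,1)$. Let $n_a,n_b,n_c$ count the labels of each type listed so far. The remaining admissibility conditions are

$$n_c-n_b\in\{0,1\}\text{ at each }a,\qquad n_a-n_c\in\{0,1\}\text{ at each }b,\qquad n_b-n_a\in\{0,1\}\text{ at each }c.$$

The pattern $abcabc\cdots$ satisfies them, so Lemma 1 applies.

We claim that every maximal run of equal labels in an admissible ordering has length at most three. By cyclic symmetry, consider a run of $a$'s. During it, $n_b$ and $n_c$ are fixed and $n_c-n_b\in\{0,1\}$. Just before the run, $n_a\ge n_b-1$, either by the condition at the preceding $b$ or $c$, or because all counts are zero. At its end, $n_a\le n_b+2$, either by the condition at the following $b$ or $c$, or because all counts equal $k$. This proves the claim.

The group $S_k^3$ that permutes variables with equal labels preserves the distribution, so it acts on the sparsest MECs. By Lemma 1, such an MEC determines the relative order of any two variables of different types among $a,b,c$. A group element fixing the MEC must therefore preserve each run. If the run lengths are $r_i\le3$, the stabilizer has size at most

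$$\prod_ir_i!\le\prod_i6^{r_i/3}=6^k.$$

Every orbit thus contains at least $(k!)^3/6^k$ classes. Permuting the columns of the data permutes the minimizers in the same way, so all classes in an orbit are selected with equal probability. These events are disjoint, which gives the bound. Stirling's formula gives its asymptotic form. ∎

### B.4 Proof of Theorem 4

*(a)* Let

$$\Gamma=\begin{pmatrix}3&2&1&2\\2&3&-1&1\\1&-1&3&2\\2&1&2&3\end{pmatrix},\qquad\Gamma^{-1}=\frac13\begin{pmatrix}5&-5&-4&1\\-5&8&7&-4\\-4&7&8&-5\\1&-4&-5&5\end{pmatrix},\qquad g=\begin{pmatrix}3\\2\\2\\3\end{pmatrix}.$$

The leading principal minors of $\Gamma$ are $3,5,5,3$, so $\Gamma\succ0$. Both $\Gamma$ and $g$ are invariant under the reversal $1\leftrightarrow4$, $2\leftrightarrow3$.

No partial covariance of $\Gamma$ vanishes. For conditioning sets of size zero or two, this is visible in $\Gamma$ and $\Gamma^{-1}$. For size one, $3\Gamma_{ij}\ne\Gamma_{il}\Gamma_{lj}$ because no off-diagonal entry is divisible by three.

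Take centred jointly Gaussian variables consisting of $Z=(Z_1,\dots,Z_4)$, with covariance $\Gamma$, and two groups $A,A'$ of $k$ variables each. Every $U\in A\cup A'$ has variance one and $\mathrm{Cov}(Z,U)=\varepsilon g$. Covariances are zero within each group and $3\varepsilon^2$ between groups. For small $\varepsilon>0$, the full covariance $\Sigma$ is positive definite.

We first show that, for sufficiently small $\varepsilon$, every $G_\pi$ has three properties.

*The four variables $Z_u$ form a clique.* This holds at $\varepsilon=0$, and persists by (2) and continuity.

*One of $A,A'$ is a clique.* The first variable of $\pi$ lies outside one of the groups, say $A'$. Let $P$ be the shortest prefix containing two given members of $A'$. The set $P\setminus A'$ is nonempty, and all members of $A'$ have the same nonzero covariance vector with it. The conditional covariance of $P\cap A'$ given $P\setminus A'$ is therefore $I-\theta\mathbf 1\mathbf 1^\top$ with $\theta>0$. Its inverse has no zero entry and is a block of $(\Sigma_{PP})^{-1}$, so (2) gives adjacency.

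*Each $U\in A\cup A'$ is adjacent to at least two of the $Z_u$.* Let $R$ index the $Z$-variables in $P_\pi(U,Z_u)$. The relevant entry in (2) is $-\varepsilon\gamma(R)_u+O(\varepsilon^2)$, where $\gamma(R)=(\Gamma_{RR})^{-1}g_R$. For singletons $R$, this coefficient is nonzero. Up to reversal, the other values are:

| $R$ | $12$ | $13$ | $14$ | $23$ | $123$ | $124$ | $1234$ |
|---|---|---|---|---|---|---|---|
| $\gamma(R)$ | $(1,0)$ | $(\frac78,\frac38)$ | $(\frac35,\frac35)$ | $(1,1)$ | $(0,1,1)$ | $(\frac12,\frac18,\frac58)$ | $(0,1,1,0)$ |

Suppose $U$ is not adjacent to $Z_2$. By the table, $P_\pi(U,Z_2)$ has $R=\{1,2\}$. Then $P_\pi(U,Z_1)$ has $R\subseteq\{1,2\}$, and $P_\pi(U,Z_3)$ has $R\supseteq\{1,2,3\}$. So $U$ is adjacent to both $Z_1$ and $Z_3$. The case in which $U$ is not adjacent to $Z_3$ is symmetric. In the remaining case, $U$ is adjacent to $Z_2$ and $Z_3$.

Together, these properties give $s(\Theta)\ge6+\binom k2+4k$.

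Now consider the ordering $A,Z_1,A',Z_2,Z_3,Z_4$. We have

$$A\perp A'\mid Z_1,\qquad(A\cup A')\perp Z_2\mid Z_1,\qquad(A\cup A')\perp Z_4\mid Z_1,Z_2,Z_3.$$

The first relation holds because $3\varepsilon^2-(3\varepsilon)^2/3=0$. The other two follow from $\gamma(12)_2=0$ and $\gamma(1234)_4=0$. The only possible adjacencies are therefore those within $Z$, those within $A'$, and those between $A\cup A'$ and $\{Z_1,Z_3\}$. Their number equals the lower bound, so all are present and the DAG is sparsest.

By symmetry, the ordering $A',Z_4,A,Z_3,Z_2,Z_1$ also gives a sparsest DAG. Its adjacencies are those within $Z$, those within $A$, and those between $A\cup A'$ and $\{Z_2,Z_4\}$. The two skeletons share exactly the six pairs within $Z$.

*(b)* Let $G,G'$ be the graphs of $(B,\Omega),(B',\Omega')\in\mathcal E(\Theta)$. We use the identity

$$\Theta=\sum_l(e_l-B_l)(e_l-B_l)^\top/\Omega_{ll}$$

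and its primed version. Since $\Theta$ is not diagonal, $G$ has a sink $j$ with a parent. For $i\ne j$ we have $\Theta_{ij}=-B_{ij}/\Omega_{jj}$, so the neighbours of $j$ in $G$ are exactly the $i$ with $\Theta_{ij}\ne0$.

If $j$ is also a sink of $G'$, it has the same neighbours there. Otherwise, let $l$ be its last child in a topological ordering of $G'$. Then $j$ and $l$ have no common child in $G'$, so $\Theta_{jl}=-B'_{jl}/\Omega'_{ll}\ne0$. Thus $j$ and $l$ are adjacent in both graphs. ∎

### B.5 Proof of Theorem 5

We encode each $G=G_\pi$ with $|G|\le s$ as a binary string. Start with $T_0=C_0=[p]$. In round $t$, go through the candidate set $C_t$ in increasing order. Write $1$ for each candidate that is a sink of $G[T_t]$, and $0$ for each other candidate. Let $S_t$ be the set of vertices that received a $1$, and put

$$T_{t+1}=T_t\setminus S_t,\qquad C_{t+1}=\bigcup_{j\in S_t}\mathrm{pa}_G(j).$$

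By induction, $S_t$ is the set of all sinks of $G[T_t]$. Indeed, a sink of $G[T_{t+1}]$ was not a sink of $G[T_t]$, so it has a child in $S_t$ and belongs to $C_{t+1}$. The process therefore removes every vertex. The string has exactly $p$ ones, and its length is $\sum_t|C_t|\le p+|G|$. Pad it with zeros to length $p+s$.

For a fixed distribution, the string determines $G$. A decoder who knows $T_t$ and $C_t$ reads $S_t$ from the next $|C_t|$ bits. Each $T_t$ is closed under taking parents, so Lemma 2 gives $\mathrm{pa}_G(j)=\mathrm{mb}(j,T_t)$ for $j\in S_t$. These sets determine $T_{t+1}$ and $C_{t+1}$. There are $\binom{p+s}p$ possible strings. ∎

### B.6 Proof of Lemma 1

For nonempty $T\subseteq[N]$, put $m=|T|$ and $\Lambda_T=\Lambda_{TT}$, and restrict the vectors $w_\alpha$ to $T$. We have

$$\Lambda_T^{-1}=I-\frac{\beta}{1+\beta m}\mathbf 1\mathbf 1^\top.\tag{6}$$

For $\alpha=(f,r)$ and $j\in T$, this gives

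$$(1+\beta m)(\Lambda_T^{-1}w_\alpha)_j=t_j(f)+\beta\big(m\,t_j(f)+r-\sigma_T(f)\big).$$

Since $\beta$ is irrational,

$$(\Lambda_T^{-1}w_\alpha)_j=0\iff f\in z(j)\text{ and }r=\sigma_T(f).\tag{7}$$

For a second index $\alpha'=(f',r')$, write $\sigma=\sigma_T(f)$, $\sigma'=\sigma_T(f')$ and $u=\sum_{i\in T}t_i(f)t_i(f')$. Expanding with (6),

$$(1+\beta m)\,w_{\alpha'}^\top\Lambda_T^{-1}w_\alpha=u+\beta(mu+r\sigma'+r'\sigma-\sigma\sigma')+\beta^2rr'm\ne0,\tag{8}$$

because the coefficients are integers and $rr'm>0$.

Fix any ordering $\pi$ of all the variables. Consider a prefix $P$ consisting of markers $Y_Q$ and labelled variables $U_T$, with $T$ nonempty. Given $Y_Q$, the vector $U_T$ has mean $\sum_{\alpha\in Q}w_\alpha Y_\alpha$ and covariance

$$D=\Lambda_T+\sum_{\alpha\notin Q}v_\alpha w_\alpha w_\alpha^\top.$$

The off-diagonal entries of $(\Sigma_{PP})^{-1}$ are therefore

$$(D^{-1})_{ij}\ \text{ for }U_i,U_j;\qquad-(D^{-1}w_\alpha)_j\ \text{ for }Y_\alpha,U_j;\qquad w_{\alpha'}^\top D^{-1}w_\alpha\ \text{ for }Y_\alpha,Y_{\alpha'}.\tag{9}$$

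These rational functions of $v$ are regular at $v=0$. By (2) and the choice of $v$, a pair whose shortest prefix is $P$ is nonadjacent exactly when its function vanishes identically.

*Step 1: The labelled variables form a clique.* At $v=0$, the first entry in (9) is nonzero by (6).

*Step 2: At most $|z(j)|$ markers are nonadjacent to $U_j$.* Suppose there is such a marker, and let $Y_\alpha$ be the earliest one. Take $P=P_\pi(Y_\alpha,U_j)$, with $Q,T,D$ as above, so that $(D^{-1}w_\alpha)_j\equiv0$. We claim that every marker $Y_{\alpha'}$ nonadjacent to $U_j$ satisfies

$$(\Lambda_T^{-1}w_{\alpha'})_j=0\tag{10}$$

for this same set $T$. There are three cases.

- If $\alpha'=\alpha$, set $v=0$.
- If $\alpha'\in Q\setminus\{\alpha\}$, then $Y_{\alpha'}$ lies in $P$ and follows $Y_\alpha$. So $P$ ends at $U_j$ and also equals $P_\pi(Y_{\alpha'},U_j)$. Thus $(D^{-1}w_{\alpha'})_j\equiv0$, and we again set $v=0$.
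- If $\alpha'\notin Q$, differentiate $(D^{-1}w_\alpha)_j\equiv0$ with respect to $v_{\alpha'}$ at $v=0$. This gives $(\Lambda_T^{-1}w_{\alpha'})_j\cdot w_{\alpha'}^\top\Lambda_T^{-1}w_\alpha=0$, and the second factor is nonzero by (8).

By (7), equation (10) has at most one solution $\alpha'=(f,r)$ for each $f\in z(j)$, and none for other $f$. This proves Step 2.

*Step 3: The equality case.* By Steps 1 and 2, every $G_\pi$ has at most

$$\binom{FW}2+\sum_j|z(j)|\tag{11}$$

nonadjacent pairs. Equality requires that no two markers be adjacent. If a labelled variable precedes the last marker, then (8) and (9) show that the last marker is adjacent to every other marker. Since $FW\ge2$, equality requires that all markers come first.

Suppose they do. They are independent, so they are pairwise nonadjacent. For the prefix ending at $U_j$ we have $D=\Lambda_{T_j}$. By (7), $Y_{(f,r)}$ is nonadjacent to $U_j$ exactly when $f\in z(j)$ and $r=\sigma_{T_j}(f)$. Hence (11) is attained exactly when the ordering of the labelled variables is admissible. An admissible ordering exists by assumption, so this characterizes the sparsest orderings.

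*Step 4: Compelled edges.* In a sparsest ordering, let $U_i$ precede $U_j$, and take $f\in z(i)\setminus z(j)$. The marker $Y=Y_{(f,\sigma_{T_i}(f))}$ exists by admissibility. It is nonadjacent to $U_i$, and it is a parent of $U_j$ because $f\notin z(j)$. Thus $U_i\to U_j\leftarrow Y$ is a v-structure, and $U_i\to U_j$ is compelled. ∎

### B.7 Proof of Lemma 2

There is a topological ordering $\pi'$ of $G$ that has $T$ as a prefix ending at $j$. Then $G_{\pi'}\subseteq G$. The distribution is Markov to $G_{\pi'}$ and to no proper subgraph of $G$, so $G_{\pi'}=G$. By definition, the parent set of $j$ in $G_{\pi'}$ is $\mathrm{mb}(j,T)$. ∎

### B.8 Proof of Corollary 1

The upper bound follows from Theorem 5 and $\binom{p+s}p\le(e(p+s)/p)^p$.

By Theorem 2(a), there is a constant $C'$ such that, for every $m\ge1$, some Gaussian on $m$ variables has at least $(m/e)^me^{-C'\sqrt m}$ sparsest MECs. Put $k=\lfloor2s/p\rfloor+1\le p$, and write $p=uk+r$ with $0\le r<k$. Take $u$ independent copies of this distribution with $m=k$ and, if $r>0$, one more with $m=r$.

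Every $G_\pi$ is the disjoint union of the DAGs induced on these components. It therefore has at most $p(k-1)/2\le s$ edges, and the numbers of sparsest MECs multiply. Using $(r/k)^r\ge e^{-k/e}$ and $u+1\le2p/k$, we obtain

$$K(p,s)\ge\Big(\frac ke\Big)^p\exp\Big(-\frac ke-\frac{2C'p}{\sqrt k}\Big).$$

Since $2s/p\le k\le p$, this is at least $(cs/p)^p$ for an absolute $c>0$. If $k\to\infty$ and $k/p\to0$, the exponential factor is $e^{-o(p)}$. ∎

### B.9 Proof of Corollary 2

By faithfulness to the undirected graph, a predecessor $i$ of $j$ is a parent of $j$ in $G_\pi$ exactly when some path joins them with all interior vertices later than $j$. Two parents of $j$ are thus joined through vertices later than both, so they are adjacent. Hence $G_\pi$ has no v-structures. Its skeleton is chordal and determines its MEC.

Fix a sparsest MEC and a maximum clique $A$ of its skeleton, of size $k$. By Dirac's theorem, we can repeatedly delete a simplicial vertex outside $A$ until only $A$ remains. Listing $A$ first and the other vertices in reverse order of deletion gives a DAG in the same MEC with in-degrees at most $k-1$. This DAG is sparsest, so it is some $G_\pi$.

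Apply the encoding of Appendix B.5, but admit only vertices outside $A$ as candidates, and stop when $A$ remains. The string has $p-k$ ones and length at most $k(p-k)$. Together with $A$, it determines the skeleton. Therefore

$$K(\Theta)\le\sum_{k=1}^p\binom pk(ek)^{p-k}\le(2e)^p\max_{1\le k\le p}k^{p-k}.$$

It remains to show that $k^{p-k}\le(p/\log p)^p$. Write $k=xp/\log p$. The claim is immediate for $x\le1$. For $x>1$ we have $\log k\ge\frac12\log p$, so $k^k\ge e^{xp/2}\ge x^p$, which gives the claim. ∎
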